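# Uniform-Distribution Learning of Noisy Linear Threshold Functions with Logarithmic Focus of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] showed that a learner who sees one attribute of each uniform example can learn linear threshold functions over the Boolean cube to error $2\eta+\tau+1/4$, where $\eta$ is the rate of adversarial label noise and $\tau$ is a tolerance. If the learner sees $k$ attributes, the same method replaces $1/4$ by $O(1/\sqrt k)$. This paper makes that term exponentially small. For every fixed $k$, a polynomial-time learner achieves error $3\eta+\tau+2^{1-k/2}$, and also $(1+\gamma)\eta+\tau+6e^{-\gamma\sqrt k/6}$ for any $\gamma\in(0,1]$. Thus $O(\log(1/\eta))$ attributes per example suffice for error $O(\eta)$, where the earlier method needed order $1/\eta^2$. This number of attributes is shown to be optimal up to a factor $2^{O(\log^*(1/\eta))}$, even for learners with unlimited time and data. The running time is $n^{O(k)}$ for fixed tolerance, and it is shown that no fixed polynomial suffices for error $O(\eta)$, even with $n^{0.99}$ attributes per example.

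## 1 Introduction

A linear threshold function labels each point of $\{0,1\}^n$ by the sign of an affine function of its coordinates. Suppose that an adversary changes the labels of an $\eta$ fraction of the cube. No learner can then guarantee error below $\eta$ with respect to the uniform distribution, so error $O(\eta)$ is the natural goal. We ask how much of each example a learner must see to reach it.

Much is known when the learner sees everything. Kalai *et al.* [2] learn the class agnostically to within $\epsilon$ of the optimum in time $n^{\mathrm{poly}(1/\epsilon)}$. In fully polynomial time, Chandrasekaran *et al.* [3] obtain error $\eta^{\Omega(1)}$, and Diakonikolas, Iakovidis and Ma [4] recently improved this to $O(\eta\log^5(1/\eta))$.

Less is known in the Restricted Focus of Attention ($k$-RFA) model of Ben-David and Dichterman [5], in which only $k$ attributes of each example are visible. The main theorem of Jackson [1] gives error $2\eta+\tau+1/4$ for $k=1$. Work on the Chow parameters problem by O'Donnell and Servedio [6] and De *et al.* [7] yields 1-RFA learners whose error vanishes with $\eta$, although slowly: the bound in [7] is $2^{-\Omega(\log^{1/3}(1/\eta))}$. For larger $k$ one can use the fact that a linear threshold function has Fourier weight $O(1/\sqrt k)$ above degree $k$ [8, 9]. Jackson's argument then gives error $2\eta+\tau+O(1/\sqrt k)$, which becomes $O(\eta)$ only when $k$ is of order $1/\eta^2$. The Fourier bound is tight for Majority.

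We obtain error
$$3\eta+\tau+2^{1-k/2},$$
which reduces the focus needed for error $O(\eta)$ to $O(\log(1/\eta))$. A second bound brings the coefficient of $\eta$ arbitrarily close to its optimal value 1, with focus $O(\log^2(1/\eta))$. Two lower bounds accompany these results. First, error $O(\eta)$, and even error $\eta\cdot\mathrm{polylog}(1/\eta)$, is impossible with focus $\log(1/\eta)/C^{\log^*(1/\eta)}$, for an absolute constant $C$. Second, our running time has an exponent that grows with $k$, unlike those of [3, 4], and we show that an unbounded exponent is unavoidable when the focus is restricted.

The learner is the low-degree algorithm of Linial, Mansour and Nisan [10] with a new way of turning its polynomial into predictions. Split the attributes at random into two parts, and view the target as a matrix with rows indexed by one part and columns by the other. The target itself may be far from every low-degree polynomial, but its row and column averages are exponentially close to such polynomials. Moreover, the matrix is a staircase, and a staircase can be recovered from noisy row and column averages by sorting.

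That a staircase matrix is determined by its line sums goes back to Ryser [11], and stability under noise has been studied in discrete tomography [12]. Sorting by noisy scores is also the method of Coppersmith, Fleischer and Rudra [13] for ranking in tournaments. Our Lemma 1 is a statement of this kind. The first lower bound adapts Sherstov's technique [14] for hiding the value of a linear form from low-degree polynomials, and it hides a residue in a large random integer, as in the secret sharing scheme of Asmuth and Bloom [15]. The second uses moment matching of the kind familiar from robust statistics [16].

## 2 Preliminaries

### 2.1 Fourier Transform

Unless stated otherwise, probabilities, expectations and norms refer to the uniform distribution. For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and for $f:\{0,1\}^n\to\mathbf R$ let $\hat f(S)=E[f\chi_S]$. We call $|S|$ the *degree* of this coefficient. We have $f=\sum_S\hat f(S)\chi_S$ and $E[f^2]=\sum_S\hat f(S)^2$ (Parseval's identity). We write $f^{\le k}$ and $f^{>k}$ for the parts of the expansion with $|S|\le k$ and $|S|>k$.

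For $A\subseteq[n]$ define
$$f_A=E[f\mid x_A]=\sum_{S\subseteq A}\hat f(S)\chi_S .$$
The map $f\mapsto f_A$ increases neither $\|\cdot\|_1$ nor $\|\cdot\|_2$.

Boolean functions take values in $\{-1,1\}$. The class of linear threshold functions on $\{0,1\}^n$ is $\mathcal L_n$, and $\mathcal L=\bigcup_n\mathcal L_n$. The symbol $\log$ denotes the base-2 logarithm, and $\log^*k$ is the least $j\ge1$ such that applying $\log$ to $k$ a total of $j$ times gives a value at most 1.

### 2.2 Learning Models

We use the adversarial noise model of [1]. A Boolean function $y$ is an *$\eta$-corrupted version* of $f$ if $\Pr[y\ne f]\le\eta$, where $0<\eta\le1$. An adversary chooses a target $f\in\mathcal L_n$ and such a $y$. The examples are pairs $(x,y(x))$ with $x$ uniform.

The class is *$\phi$-learnable* if some learner, given $\delta>0$, outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr[h\ne f]\le\phi$. As in [1], $h$ may be randomized, and its error is averaged over its coins. The learner is *efficient* if learning and evaluating $h$ take time polynomial in $n$, $1/\tau$ and $\log(1/\delta)$.

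### 2.3 Restricted Focus of Attention

Before each example is drawn, a $k$-RFA learner names a set $I$ of at most $k$ attributes. It then receives $(x_I,y(x))$. Such a learner can estimate any Fourier coefficient of $y$ of degree at most $k$.

Conversely, the mean of the label given $x_I$ is $y_I$. So for two labelings $y$ and $y'$, the total variation distance between the two observations is
$$\tfrac12\|y_I-y'_I\|_1\le\tfrac12\Big(\sum_{S\subseteq I}\big(\hat y(S)-\widehat{y'}(S)\big)^2\Big)^{1/2}.\tag{1}$$

## 3 Adversarial Noise Learning

### 3.1 Row and Column Averages

Let $v$ be a real function on $\{0,1\}^B$. For $z\in\{0,1\}^B$ and $\theta\in[0,1]$, define the *rank*
$$Q_v(z,\theta)=\Pr_{z'}[v(z')>v(z)]+\theta\,\Pr_{z'}[v(z')=v(z)].$$
If $z$ and $\theta$ are independent and uniform, then $Q_v$ is uniform on $[0,1]$. For every $t$, the event $\{v>t\}$ coincides, up to a null set, with the event $\{Q_v\le\Pr[v>t]\}$.

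**Lemma 1.** *Let $f\in\mathcal L_n$, let $A$ and $B$ partition $[n]$, and let $u$ and $v$ be arbitrary real functions of $x_A$ and $x_B$, respectively. Let $h(x)=1$ if $Q_v(x_B,\theta)\le(1+u(x_A))/2$ and $h(x)=-1$ otherwise, where $\theta$ is uniform on $[0,1]$. Then for every real $\kappa$,*
$$\Pr[h\ne f]\le\tfrac12\|u-f_A\|_1+\|v-f_B-\kappa\|_1 .$$

*Proof.* Write $x=(w,z)$ with $w=x_A$ and $z=x_B$. Let $\mu$ be the distribution of $(z,\theta)$, and put
$$r=\frac{1+f_A}2,\qquad c=\frac{1+f_B}2,\qquad \tilde c=\frac{1+v-\kappa}2,\qquad Q=Q_v=Q_{\tilde c}.$$
Let $h_0$ be defined like $h$, but with threshold $r(w)$ in place of $(1+u(w))/2$. Since $Q$ is uniform and independent of $w$, we have $\Pr[h\ne h_0]\le\frac12\|u-f_A\|_1$. It remains to show that $\Pr[h_0\ne f]\le2\|c-\tilde c\|_1$.

For each $w$ consider the sets of pairs $(z,\theta)$ given by $R_w=\{f(w,z)=1\}$ and $T_w=\{Q\le r(w)\}$. Both have measure $r(w)$, so
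$$\mu(R_w\triangle T_w)=2\mu(R_w\setminus T_w)=2\mu(T_w\setminus R_w).$$
For any $t$, the set $K_t=\{\tilde c>t\}$ is, up to a null set, either contained in $T_w$ or contains it. In the first case $R_w\setminus T_w\subseteq R_w\setminus K_t$. In the second case $T_w\setminus R_w\subseteq K_t\setminus R_w$. Hence
$$\mu(R_w\triangle T_w)\le2\mu(R_w\triangle K_t)\quad\text{for all }w\text{ and }t.\tag{2}$$

Because $f$ is a linear threshold function, the sets $R_w$ are nested. List the $w$ in decreasing order of $R_w$, and assign them consecutive half-open intervals $J_w$ of length $2^{-|A|}$ that tile $[0,1)$. For fixed $z$, the $w$ with $f(w,z)=1$ form an initial segment of the list, and their intervals tile $[0,c(z))$. Therefore $R_w=\{c>t\}$ whenever $t\in J_w$. By (2),
$$\Pr[h_0\ne f]=\sum_w\int_{J_w}\mu(R_w\triangle T_w)\,dt\le2\int_0^1\mu\big(\{c>t\}\triangle\{\tilde c>t\}\big)\,dt\le2\|c-\tilde c\|_1 .\qquad\square$$

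The next lemma says that sparse noise cannot greatly disturb the column averages for many disjoint choices of $B$. Its proof is the usual proof of the level-1 inequality [17], applied to blocks of attributes.

**Lemma 2.** *Let $y$ be an $\eta$-corrupted version of a Boolean function $f$, and let $\nu=y-f$. For disjoint sets $B_1,\dots,B_m\subseteq[n]$,*
$$\sum_{j=1}^m\|\nu_{B_j}-E[\nu]\|_1\le2\eta\sqrt{2m\ln(2/\eta)} .$$

*Proof.* Let $\sigma_j=\mathrm{sign}(\nu_{B_j}-E[\nu])$ and $H=\sum_j(\sigma_j-E[\sigma_j])$. The left side equals $E[\nu H]$. The $\sigma_j$ are independent, so Hoeffding's lemma [18] gives $E[e^{\lambda|H|}]\le2e^{m\lambda^2/2}$ for $\lambda>0$.

Let $p=\Pr[y\ne f]$, which we may assume is positive. By Jensen's inequality,
$$\exp\big(\lambda E[\,|H|\mid y\ne f\,]\big)\le 2e^{m\lambda^2/2}/p .$$
Optimizing over $\lambda$ gives $E[\,|H|\mid y\ne f\,]\le\sqrt{2m\ln(2/p)}$. Thus $E[\nu H]\le2p\sqrt{2m\ln(2/p)}$, and this expression is increasing in $p$ on $(0,1]$. $\square$

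### 3.2 Learning $\mathcal L$

**Theorem 1.** *Fix $k\ge1$ and $\gamma\in(0,1]$. For all $\eta,\tau>0$, under the uniform distribution and adversarial noise of rate $\eta$, the class $\mathcal L$ is efficiently $k$-RFA $\phi$-learnable for each of*

*(a) $\phi=3\eta+\tau+2^{1-k/2}$;*

*(b) $\phi=(1+\gamma)\eta+\tau+6e^{-\gamma\sqrt k/6}$.*

*The learner runs in time $n^{O(k)}\,\mathrm{poly}(1/\tau,\log(1/\delta))$ and need not know $\eta$.*

*Proof.* Let $y$ be the corrupted version of the target $f$, and let $D\le(n+1)^k$ be the number of sets $S$ with $|S|\le k$. For each such $S$ the learner focuses on $S$ and computes an estimate $\hat g(S)$ of $\hat y(S)$. By Hoeffding's inequality, $O(D\tau^{-2}\log(2D/\delta))$ examples per set make all the estimates accurate to $\tau/(3\sqrt D)$ with probability at least $1-\delta$. Assume this happens. Then $g=\sum_{|S|\le k}\hat g(S)\chi_S$ satisfies $\|g-y^{\le k}\|_2\le\tau/3$.

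The hypothesis $h$ has an integer parameter $m\ge2$. On input $x$ it does the following.

1. Put each index into $B$ independently with probability $1/m$, and let $A=[n]\setminus B$. Obtain $g_A$ and $g_B$ by deleting terms from $g$.
2. Draw $\theta$ uniformly from $[0,1]$. By sampling points $z'$, estimate $Q=Q_{g_B}(x_B,\theta)$ to within $\tau/8$, with failure probability at most $\tau/4$.
3. Output $1$ if the estimate is at most $(1+g_A(x))/2$, and $-1$ otherwise.

Step 2 takes $\mathrm{poly}(1/\tau)$ evaluations of $g_B$ and uses no examples. Given $B$ and $x_A$, the rank $Q$ is uniform, so it lies within $\tau/8$ of the threshold in step 3 with probability at most $\tau/4$. Using the estimate in place of $Q$ therefore changes the output with probability at most $\tau/2$. By Lemma 1, for every $\kappa$,
$$\Pr[h\ne f]\le\frac\tau2+E_B\Big[\tfrac12\|g_A-f_A\|_1+\|g_B-f_B-\kappa\|_1\Big].\tag{3}$$

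Let $\rho=(1-1/m)^{(k+1)/2}$. A set $S$ lies inside $A$ with probability $(1-1/m)^{|S|}$, so
$$E_B\|(y^{>k})_A\|_2^2=\sum_{|S|>k}(1-1/m)^{|S|}\,\hat y(S)^2\le\rho^2 .$$
Since $g-y=(g-y^{\le k})-y^{>k}$, it follows that $E_B\|g_A-y_A\|_1\le\tau/3+\rho$. The same bound holds for $E_B\|g_B-y_B\|_1$, because $1/m\le1-1/m$. Let $\nu=y-f$, so that $\|\nu_A\|_1\le\|\nu\|_1\le2\eta$. The triangle inequality now turns (3) into
$$\Pr[h\ne f]\le\eta+\tau+\tfrac32\rho+E_B\|\nu_B-\kappa\|_1 .\tag{4}$$

For (a), take $m=2$ and $\kappa=0$. The last term of (4) is at most $2\eta$, and $\frac32\rho\le2^{1-k/2}$.

For (b), take $m=\lceil2\sqrt k/\gamma\rceil$. Then $2\le m\le3\sqrt k/\gamma$, so $\rho\le e^{-k/(2m)}\le e^{-\gamma\sqrt k/6}$. The set $B$ is distributed like any one block of the partition obtained by assigning each index to one of $m$ blocks at random. Hence Lemma 2, with $\kappa=E[\nu]$, bounds the last term of (4) by $2\eta\sqrt{2\ln(2/\eta)/m}$.

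If $\ln(2/\eta)\le\gamma^2m/8$, this is at most $\gamma\eta$. Otherwise we use $\kappa=0$, and the last term is at most $2\eta<4e^{-\gamma^2m/8}\le4e^{-\gamma\sqrt k/4}$. In both cases (b) follows. $\square$

Taking $k=\lceil2\log(1/\eta)\rceil+2$ in (a) gives error $4\eta+\tau$. Applying (b) with $\gamma/2$ gives error $(1+\gamma)\eta+\tau$ with focus $O(\gamma^{-2}\log^2(2/(\gamma\eta)))$.

The coefficient of $\eta$ cannot be less than 1. For $\eta=2^{-j-1}$, the constant $-1$ and a conjunction of $j$ attributes are at distance $2\eta$ and have a common $\eta$-corrupted version.

For agnostic learning, let $y$ be any Boolean function and let opt be its distance from $\mathcal L_n$. By the triangle inequality, the hypothesis of (a) satisfies $\Pr[h\ne y]\le4\,\mathrm{opt}+\tau+2^{1-k/2}$.

Theorem 1 is uninformative at $k=1$, but there standard tools already sharpen the bound of [1]. The rounding rule of Blum *et al.* [19] turns any real function $g$ into a hypothesis with error at most $\frac12\|f-g\|_2^2$. Gotsman and Linial [20] show that $\|f^{>1}\|_2^2\le\frac12$ for $f\in\mathcal L$. Estimating $y^{\le1}$ therefore gives error at most $\frac12\|p\|_2^2+\tau+\frac14$, where $p=\nu^{\le1}$. An affine function satisfies $E[p^4]\le3\|p\|_2^4$, so Hölder's inequality gives
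$$\|p\|_2^2=E[\nu p]\le2\eta^{3/4}\,3^{1/4}\|p\|_2 .$$
The error is thus at most $2\sqrt3\,\eta^{3/2}+\tau+1/4$. This raises the noise rate for which the 1-RFA bound is nontrivial from $1/8$ to $192^{-1/3}>0.173$.

## 4 A Lower Bound on the Focus

We now show that the focus in Theorem 1(a) is nearly optimal. We construct two linear threshold functions that disagree exactly on the solutions of a system of linear equations. The direction of the disagreement is a sign $\sigma$, stored as a residue of a large random integer. The equations verify that $\sigma^2=1$, yet any $k$ of the variables reveal almost nothing about $\sigma$. A little noise then erases what they do reveal.

### 4.1 Three Building Blocks

All variables in this section range over $\{0,1\}$, and a *$j$-bit number* is a group of $j$ variables read in binary. All implied constants are absolute.

**Lemma 3.** *For every $\ell\ge1$ there is a system $\Sigma_\ell$ of linear equations with integer coefficients in $s(\ell)\le\ell\,2^{O(\log^*\ell)}$ variables, which include an $\ell$-bit number $Y$, with the following properties. Each value of $Y$ extends to exactly one solution, and some integer linear form $Z$ equals $Y^2$ on every solution.*

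*Proof.* For bits $a$ and $a'$, the equation $a+a'=2t+t'$ has a unique solution in bits $t,t'$, and it has $t=aa'$. Introducing all pairwise products of the digits of $Y$ gives a system with $O(\ell^2)$ variables. We use this system when $\ell$ is below a large constant.

For larger $\ell$, let $j=\lceil2\log\ell\rceil$ and $r=\lceil2\ell/(j-1)\rceil$. By the prime number theorem there are distinct primes $p_1,\dots,p_r$ between $2^{j-1}$ and $2^j$. Their product $M$ exceeds $2^{2\ell}$. Let $c_i\in[0,M)$ be congruent to 1 modulo $p_i$ and to 0 modulo the other primes.

Take $r$ copies of $\Sigma_j$, with numbers $Y_i$ and forms $Z_i$. Introduce $Y$, a $2\ell$-bit number $Z$, $j$-bit numbers $Y_i'$, and $\lceil\log(r4^j)\rceil$-bit numbers $q$ and $q'$. Add the equations
$$Y_i+Y_i'=p_i-1\quad(1\le i\le r),\qquad\sum_ic_iY_i=Y+Mq,\qquad\sum_ic_iZ_i=Z+Mq'.$$
These force $Y_i=Y\bmod p_i$. They then force $Z\equiv Y^2\pmod M$, and so $Z=Y^2$. Conversely, for these values the Chinese remainder theorem shows that $q$ and $q'$ are uniquely determined integers in $[0,r4^j)$. So each $Y$ has exactly one extension.

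We have $s(\ell)\le r\,s(j)+O(\ell)$, with $rj=O(\ell)$ and $s(j)\ge j$. Hence $s(\ell)/\ell=O(s(j)/j)$. The recursion has depth $O(\log^*\ell)$, which gives the bound. $\square$

The next lemma is a variant of Sherstov's construction [14]. It represents an integer by variables of which any small set is nearly independent of that integer.

**Lemma 4.** *For every integer $b\ge1$ there is an affine form $T$ with integer coefficients on $\{0,1\}^{60b}$ such that $|T|\le60b\,2^b$ and the following holds. Let $\alpha_S(t)=E[\chi_S\cdot\mathbf 1\{T=t\}]$ and $\alpha=\alpha_\emptyset(0)$. Then $\alpha>0$, and for all $|S|\le b$ and all integers $t$,*
$$|\alpha_S(t)-\alpha_S(0)|\le540\,b\,|t|\,2^{-b}\alpha .$$

*Proof.* Let $N=60b$ and $K=2^b$. Choose $w_1,\dots,w_N$ independently and uniformly from $\{0,\dots,K-1\}$. Put $\Phi_S(\xi)=E_z[\chi_S(z)e^{2\pi\mathrm i\xi\,w\cdot z}]$, so that $|\Phi_S(\xi)|\le\prod_{j\notin S}|\cos\pi\xi w_j|$.

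For $1/K\le|\xi|\le1/2$, summing a geometric series gives
$$E_w[\cos^2\pi\xi w_j]\le\frac12+\frac1{2K|\sin\pi\xi|}\le\frac34 .$$
There are at most $(60e)^b$ sets of size at most $b$. Therefore
$$E_w\sum_{|S|\le b}\int_{1/K\le|\xi|\le1/2}|\Phi_S(\xi)|\,d\xi\le(60e)^b(3/4)^{59b/2}\le K^{-2}.$$
Fix $w$ for which the sum is at most $K^{-2}$. Let $t_0$ be a most likely value of $w\cdot z$, and set $T=w\cdot z-t_0$. Then $|T|\le NK$ and $\alpha\ge1/(NK)$.

By Fourier inversion, $\alpha_S(t)=\int_{-1/2}^{1/2}\Phi_S(\xi)e^{-2\pi\mathrm i\xi(t+t_0)}d\xi$. So for $t\ne0$,
$$|\alpha_S(t)-\alpha_S(0)|\le\int_{|\xi|<1/K}2\pi|\xi t|\,d\xi+\frac2{K^2}\le\frac{9|t|}{K^2}\le\frac{9N|t|}K\,\alpha .\qquad\square$$

For a real function $\varphi$ on $\{0,\dots,X-1\}$, let $\varphi[p,a]=\sum_{Y\equiv a\ (\mathrm{mod}\ p)}\varphi(Y)$. The large sieve inequality (see Montgomery [21]) states that
$$\sum_{p\le\sqrt X}p\sum_{a=0}^{p-1}\Big(\varphi[p,a]-\frac1p\sum_Y\varphi(Y)\Big)^2\le2X\sum_Y\varphi(Y)^2,\tag{5}$$
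where $p$ ranges over primes.

**Lemma 5.** *Let $X=2^{4b}$. For any family of at most $D$ functions $\varphi:\{0,\dots,X-1\}\to\{-1,1\}$, there are a prime $p\in(2^{2b-1},2^{2b}]$ and an $a\in\{0,\dots,p-1\}$ such that every member of the family satisfies*
$$\big|\varphi[p,a+1]-\varphi[p,a-1]\big|=O(\sqrt{Db}\,2^{-b})\,X/p .$$

*Proof.* There are $\Omega(4^b/b)$ primes in the given range. Choose $p$ uniformly among them, and then choose $a$ uniformly. By (5), for each $\varphi$ and each choice of sign,
$$E_{p,a}\Big[\frac{p^2}{X^2}\Big(\varphi[p,a\pm1]-\frac1p\sum_Y\varphi(Y)\Big)^2\Big]=O(b4^{-b}).$$
Hence $\sum_\varphi(p/X)^2(\varphi[p,a+1]-\varphi[p,a-1])^2$ has expectation $O(Db4^{-b})$. Choose $p$ and $a$ for which it is at most its expectation. $\square$

### 4.2 Indistinguishable Targets

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $k\ge1$ and every $0<\eta\le2^{-kC^{\log^*k}}$, there are $n$ and $f_+,f_-\in\mathcal L_n$ with $\Pr[f_+\ne f_-]>2^{k+1}\eta$ that have $\eta$-corrupted versions whose Fourier coefficients of degree at most $k$ are equal. Consequently, no $k$-RFA learner guarantees error at most $2^k\eta$ with probability greater than $1/2$, whatever its sample size and running time.*

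*Proof.* The last sentence follows from the rest. By (1), the learner's output has the same distribution for the two targets, and no hypothesis is within $2^k\eta$ of both.

*The variables.* Let $b=C_1k\log^*k$, where $C_1$ is a large integer constant, and let $X=2^{4b}$. We use four disjoint groups of variables. Group 0 consists of the $s=s(4b)$ variables of $\Sigma_{4b}$. Groups 1, 2 and 3 carry forms $T_1,T_2,T_3$ given by Lemma 4 with parameters $b$, $9b$ and $9b$. We write $\alpha^{(i)}_S(t)$ and $\alpha^{(i)}$ for the corresponding quantities in that lemma.

In all there are $n_0\le b\,2^{O(\log^*b)}$ variables. The number $D$ of sets of at most $k$ variables satisfies
$$\log D\le k\log(en_0/k)=k\cdot O(\log C_1+\log^*k).$$
For large $C_1$ we therefore have $D\le2^{b/4}$ and $k\le b/4$. Once $C_1$ is fixed, we choose $C$ so that $n_0+k+3\le kC^{\log^*k}$ for all $k$.

*The targets.* Let $x(Y)$ be the solution of $\Sigma_{4b}$ that extends $Y$. For each set $S_0$ of at most $k$ variables of group 0, let $\varphi_{S_0}(Y)=\chi_{S_0}(x(Y))$. Apply Lemma 5 to this family to obtain $p$ and $a$. Let $V\subseteq\{0,1\}^{n_0}$ be the set of solutions of $\Sigma_{4b}$ together with the two linear equations
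$$Y-a-T_1=pT_2,\qquad Z-2aY+a^2-1=pT_3 .$$

On $V$, the second equation gives $(Y-a)^2\equiv1\pmod p$, so $Y-a\equiv\sigma$ for a unique $\sigma\in\{-1,1\}$. The first gives $T_1\equiv\sigma$. Since $|T_1|\le60b\,2^b<p-1$, we have $T_1=\sigma$. Thus $V$ consists exactly of the points for which, for some $\sigma\in\{-1,1\}$ and some $Y\equiv a+\sigma\pmod p$, group 0 equals $x(Y)$ and $(T_1,T_2,T_3)$ equals
$$(t_1,t_2,t_3)=\Big(\sigma,\ \frac{Y-a-\sigma}p,\ \frac{(Y-a)^2-1}p\Big).$$
Note that $|t_2|,|t_3|\le2^{8b}$.

Write the equations defining $V$ as $L_1=0,L_2=0,\dots$, with integer affine forms $L_i$. For a sufficiently large $\Lambda$ define
$$f_\pm=\mathrm{sign}\Big(\sum_{i\ge1}\Lambda^iL_i\pm T_1\Big).$$
Outside $V$, both functions equal the sign of the last nonzero $L_i$. On $V$ they equal $\pm\sigma$. Hence $f_+-f_-=2F$, where $F=T_1\cdot\mathbf 1_V$. Let $\epsilon=\Pr[V]=\Pr[f_+\ne f_-]$.

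*The low-degree coefficients of $F$.* Let $|S|\le k$, and let $S_0,\dots,S_3$ be the parts of $S$ in the four groups. By the description of $V$,
$$\hat F(S)=2^{-s}\sum_{\sigma=\pm1}\sigma\sum_{Y\equiv a+\sigma}\varphi_{S_0}(Y)\prod_{i=1}^3\alpha^{(i)}_{S_i}(t_i).\tag{6}$$
The same expression with $S=\emptyset$ and without the factor $\sigma$ equals $\epsilon$.

Let $\alpha=\alpha^{(1)}\alpha^{(2)}\alpha^{(3)}$. By Lemma 4, the $i$th factor of the product in (6) is within $O(b2^{-b})\alpha^{(i)}$ of its value at $t_i=0$. That value has magnitude at most $\alpha^{(i)}$. So the product equals $\Pi_S+O(b2^{-b})\alpha$, where $\Pi_S$ does not depend on $\sigma$ or $Y$, $|\Pi_S|\le\alpha$, and $\Pi_\emptyset=\alpha$.

Each residue class contains $X/p+O(1)$ values of $Y$, and $X/p\ge4^b$. For large $C_1$ it follows that $\epsilon\ge2^{-s}\alpha X/p>0$. By (6) and Lemma 5,
$$|\hat F(S)|\le2^{-s}\alpha\Big(\big|\varphi_{S_0}[p,a+1]-\varphi_{S_0}[p,a-1]\big|+O(b2^{-b})\frac Xp\Big)=O(b\sqrt D\,2^{-b})\,\epsilon .$$
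Let $P=F^{\le k}$. Summing over the $D$ sets $S$ shows that, at every point and for large $C_1$,
$$|P|=O(bD^{3/2}2^{-b})\,\epsilon=O(b\,2^{-5b/8})\,\epsilon\le2^{-k-3}\epsilon .$$

*The noise.* Let $\beta$ be the power of 2 with $2^{-k-3}\epsilon\le\beta<2^{-k-2}\epsilon$, and define
$$g_\pm=(1-\beta)(f_\pm\mp P).$$
Since $|P|\le\beta$, we have $|g_\pm|\le1$ and $(1-f_\pm g_\pm)/2\le\beta$ everywhere. Moreover, $g_+-g_-=2(1-\beta)(F-P)$ has no nonzero coefficient of degree at most $k$.

We next make the labels Boolean. For some $r$, all values of $(1+g_\pm)/2$ are multiples of $2^{-r}$. Add $r$ blocks of $k+1$ variables each, which the targets ignore. Let $\omega$ be the $r$-bit integer whose digits are the parities of the blocks. Set $y_\pm=1$ if $\omega<2^r(1+g_\pm)/2$, and $y_\pm=-1$ otherwise. Averaging $y_\pm$ over the new variables gives $g_\pm$, so $\Pr[y_\pm\ne f_\pm]\le\beta$.

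Let $|S|\le k$. If $S$ contains no new variable, then $\hat y_\pm(S)=\hat g_\pm(S)$. Otherwise some block has one variable in $S$ and another outside $S$. Flipping both preserves $y_\pm$ and negates $\chi_S$, so $\hat y_\pm(S)=0$. In either case $\hat y_+(S)=\hat y_-(S)$.

*Scaling to $\eta$.* Since $V$ is nonempty, $\beta\ge2^{-n_0-k-3}\ge\eta$. Choose $j\ge0$ with $\eta/2<2^{-j}\beta\le\eta$. Add $j$ more variables, and redefine $f_\pm$ and $y_\pm$ to be $-1$ unless all of these variables are 0.

The targets remain in $\mathcal L$, and the noise rates are now at most $\eta$. The difference $y_+-y_-$ is multiplied by a function of the new variables, so its coefficients of degree at most $k$ still vanish. Finally, the distance between the targets is $2^{-j}\epsilon>2^{k+2}2^{-j}\beta>2^{k+1}\eta$. $\square$

For small $\eta$, the theorem applies with $k=\lfloor\log(1/\eta)/C^{\log^*(1/\eta)}\rfloor$, and then $2^k$ exceeds every fixed power of $\log(1/\eta)$. Together with Theorem 1, this shows that the least focus permitting error $O(\eta)$ lies between
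$$\frac{\log(1/\eta)}{2^{O(\log^*(1/\eta))}}\qquad\text{and}\qquad2\log(1/\eta)+O(1).$$
The same bounds hold for error $\eta\cdot\mathrm{polylog}(1/\eta)$.

## 5 A Lower Bound on the Sample Size

Theorem 1 reaches error $O(\eta)$ in time $n^{O(\log(1/\eta))}$. The exponent cannot be made constant, even with a far larger focus.

**Theorem 3.** *Fix $C,d_0\ge1$ and $0<c<1$. For every sufficiently large $n\equiv1\pmod4$ there is an $\eta=\Theta(n^{-1/2})$ such that no $n^{1-c}$-RFA learner using at most $n^{d_0}$ examples guarantees, with probability at least $2/3$, error at most $C\eta$ on $\mathcal L_n$ under adversarial noise of rate $\eta$.*

*Proof.* Fix an integer $d$ with $c(d+1)/2>d_0$. Write $n=2N+1$, so that $N$ is even. Split the attributes into blocks of sizes $N$ and $N+1$. Let $U$ and $W$ be the sums of $(-1)^{x_i}$ over the two blocks, each scaled to have variance 1. Note that $W$ is never 0.

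Let $f_\pm$ equal $\mathrm{sign}(U)$ when $U\ne0$ and $\pm\,\mathrm{sign}(W)$ when $U=0$. Both functions are in $\mathcal L_n$. Their distance is $\epsilon=\Pr[U=0]=\Theta(n^{-1/2})$, and $f_+-f_-=2F$ with $F=\mathbf 1\{U=0\}\,\mathrm{sign}(W)$. Set $\eta=\epsilon/(3C)$. No hypothesis is within $C\eta$ of both targets.

Let $R$ be a large constant, and let $J_i=[iR,iR+1)$ for $1\le i\le d+1$. Let $V$ be either $U$ or $W$. By the central limit theorem, for large $n$ each $\Pr[V\in J_i]$ is at least a positive constant depending only on $d$ and $R$. For $0\le j\le d$ we have
$$E[(V/R)^j\mid V\in J_i]=i^j+O_d(1/R).$$
These numbers form a small perturbation of an invertible Vandermonde matrix, so for large $R$ the inverse matrix has entries $O_d(1)$. Hence, for any reals $t_0,\dots,t_d$, some linear combination $\psi$ of the functions $\mathbf 1\{V\in J_i\}/\Pr[V\in J_i]$ satisfies
$$E[\psi\cdot(V/R)^j]=t_j\ \ (0\le j\le d),\qquad\|\psi\|_1=O_d(\max_j|t_j|),\qquad\|\psi\|_\infty=O_{d,R}(\max_j|t_j|).$$

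Let $u$ be this function for $V=U$ and $t=(1,0,\dots,0)$. Let $v$ be this function for $V=W$ and $t_j=E[\mathrm{sign}(W)(W/R)^j]$. In the latter case $t_0=0$, and $t_j=O_d(1/R)$ for $j\ge1$. Put $P=\epsilon uv$. Then $\|P\|_1=O_d(\epsilon/R)$, and we fix $R$ so that $\|P\|_1\le\eta/2$. For large $n$ we also have $|P|\le1$.

Wherever $P\ne0$ we have $U>0$, and so $f_+=f_-=1$. The functions
$$g_\pm=f_\pm-2\max(\pm P,0)$$
therefore take values in $[-1,1]$. Let $G=g_+-g_-=2(F-P)$.

Since $U$ and $W$ are independent, the construction gives $E[G\,U^iW^j]=0$ for $0\le i,j\le d$. The function $G$ is invariant under permutations within each block. For $|S|\le d$, the average of $\chi_S$ over these permutations is a polynomial of degree at most $d$ in $U$ and $W$. Hence $\hat G(S)=0$ for $|S|\le d$.

Furthermore, $\hat G(S)$ depends only on the numbers $j_1,j_2$ of elements of $S$ in the two blocks. A set $I$ of size at most $k=n^{1-c}$ contains at most a $(k/N)^{j_1+j_2}$ fraction of the sets with given $j_1,j_2$. By Parseval's identity,
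$$\sum_{S\subseteq I}\hat G(S)^2\le4(k/N)^{d+1}.$$

Now choose each value $y_\pm(x)\in\{-1,1\}$ independently with mean $g_\pm(x)$. By Hoeffding's inequality and a union bound, for large $n$ there is an outcome with $|\hat y_\pm(S)-\hat g_\pm(S)|\le2^{-n/3}$ for all $S$ and
$$\Pr[y_\pm\ne f_\pm]\le\|P\|_1+2^{-n/3}\le\eta .$$
Fix such an outcome. By (1), for any choice of $I$ the observations under $y_+$ and $y_-$ are within total variation distance
$$(k/N)^{(d+1)/2}+2^{k/2-n/3}=o(n^{-d_0}).$$
Coupling the two runs one example at a time shows that the learner's two output distributions are within distance $o(1)$. Its two success probabilities therefore sum to at most $1+o(1)$, which is less than $4/3$. $\square$

Taking $\tau=\eta$ shows that no learner with focus $n^{1-c}$ achieves error $O(\eta)+\tau$ from $\mathrm{poly}(n,1/\tau)$ examples.

## 6 Further Work

The gap between Theorems 1(a) and 2 comes entirely from Lemma 3. A squaring system with $O(\ell)$ variables would show that the focus needed for error $O(\eta)$ is exactly $\Theta(\log(1/\eta))$. Does such a system exist?

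For error $(1+\gamma)\eta$ with small fixed $\gamma$, our upper bound on the focus is $O(\log^2(1/\eta))$, while our lower bound is nearly linear in $\log(1/\eta)$. Which is correct?

Theorem 3 does not say how fast the exponent of $n$ must grow. It also leaves open whether error $\eta\cdot\mathrm{polylog}(1/\eta)$, which [4] attains with unrestricted attention, is attainable in fully polynomial time with focus $O(\log(1/\eta))$.
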